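# How close can inverse probability weights come to the best weights in a misspecified propensity score model?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a propensity score model is misspecified, inverse probability weights can be judged by their mean squared relative error. Distribution balancing weighting (DBW) minimizes an upper bound on this error. I determine how close any method can come to the smallest relative error in the model. Suppose that the true and modeled scores lie in $[a,b]\subset(0,1)$, that the true score is otherwise unrestricted, and let $\Lambda=b/a$. Even for an intercept-only model, no estimator can guarantee, uniformly over distributions, less than $\kappa=(\Lambda+1)^2/(4\Lambda)$ times the smallest error. This factor is attainable. For logistic regression with a compact convex coefficient set, it is attainable within the model if $\Lambda\ge9$ and $a+b\le1$. Under weak overlap, however, minimizing a smooth strictly proper loss cannot attain it. As $a\to0$ with $b$ fixed, the worst-case factor over logistic models is asymptotically $2\Lambda$ for the DBW and at least $0.43\Lambda$ for every such loss, whereas $\kappa\sim\Lambda/4$. For arbitrary finite models, I obtain the exact factors of the DBW, the best loss, and the best estimator within the model.

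**Keywords:** inverse probability weighting; Kantorovich constant; minimax lower bound; model misspecification; proper scoring rules

## 1. Introduction

Inverse probability weighting corrects for missing outcomes by dividing each observed outcome by its propensity score. Mistakes in the score model can produce large errors in the weights (Kang and Schafer, 2007). Tan (2020) measures the damage from using a score $p$ instead of the true score $\pi$ by the relative error
$$\xi(p)=\mathbb E\big[\{\pi(X)/p(X)-1\}^2\big].$$
This is the largest squared bias of the weighted mean over outcomes with $\mathbb E[Y^2]\le1$.

Because $\xi$ involves $\pi^2$, it has no direct sample counterpart, and existing studies minimize substitutes. Tan (2020) bounds $\xi$ by the divergence behind calibrated weighting. Katsumata (2024) sharpens the bound and proposes the DBW, which minimizes it. Plaud et al. (2026) design losses that match the local curvature of the weighting error. These results do not say how the fitted weights compare with the best weights in the model, or whether another method could do much better.

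In this paper, I answer both questions in the worst case, assuming that all scores lie in $[a,b]$. Informally, a method has factor $K$ if its relative error is at most $K$ times the smallest one in the model, plus a uniformly vanishing remainder. Table 1 summarizes the results.

**Table 1.** Worst-case factors, with $\Lambda=b/a$ and $\kappa=(\Lambda+1)^2/(4\Lambda)$

| Method | Logistic models | Finite models | Propositions |
|---|---|---|---|
| DBW (unnormalized) | $(2+o(1))\Lambda$ | $\Lambda^2\dfrac{\log\Lambda-1+1/\Lambda}{\Lambda-1-\log\Lambda}\sim\Lambda\log\Lambda$ | 4, 6 |
| Best smooth strictly proper loss | between $(0.43-o(1))\Lambda$ and $(0.5+o(1))\Lambda$ | $\Lambda$ | 4, 5, 6 |
| Best estimator within the model | $\kappa$, if $\Lambda\ge9$ and $a+b\le1$ | $\kappa+\sqrt{\kappa^2-1}$ | 1, 3, 8, 9 |
| Best estimator of any kind | $\kappa$ | $\kappa$ | 1, 7 |

*Notes:* Limits are taken as $a\to0$ with $b<1$ fixed. Logistic models have compact convex coefficient sets.

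There are three main findings. First, the deterioration of existing guarantees under weak overlap is unavoidable, because every method has a factor of at least $\Lambda/4$. Second, the DBW has the optimal order in logistic models, where its factor can be improved asymptotically eightfold and no more. Over finite models, the possible improvement grows like $4\log\Lambda$. Third, choosing a better loss cannot deliver the full improvement. Proposition 5 gives a logistic example in which all smooth strictly proper losses converge to the same poor weights.

Section 2 illustrates the obstacle. Section 3 proves the lower bounds and evaluates loss minimization. Section 4 constructs optimal estimators.

## 2. A numerical example

Suppose that a tenth of the population responds with probability $0.9$ and the rest with probability $0.1$. The working model has only an intercept. Maximum likelihood, calibrated weighting and the DBW all converge to the response rate $0.18$, and
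$$\xi(0.18)=0.1(5-1)^2+0.9(5/9-1)^2=16/9 .$$
The best constant score is $0.5$, with $\xi(0.5)=16/25$. The ratio is $25/9$, which equals $\kappa$ for $\Lambda=9$.

### 2.1 Intuition: responses reveal the mean of the score but not its variance

The best weights are smaller than $1/0.18$ because they guard against variation in the true score. If the two subpopulations are finely interleaved, however, the sample looks as though everyone responds with probability $0.18$. In that second world the model is correct, so an estimator with any finite factor must report approximately $0.18$. It then does the same in the first world. The results below show that this example is least favorable when the weights may take any form.

## 3. Limits of weight estimation

### 3.1 Setup

We observe independent copies $(X_i,R_i)$, $i=1,\dots,n$, of covariates and a response indicator. Fix $0<a<b<1$ and put $I=[a,b]$. The distribution $P$ is arbitrary except that $\pi(x)=\Pr(R=1\mid X=x)\in I$. A model $\mathcal M$ is a set of measurable functions with values in $I$. I consider two families.

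- A **finite model** is any finite set of such functions.
- A **logistic model** consists of $p_\beta(x)=\operatorname{expit}\{\beta^Tf(x)\}$, where $f$ is bounded and $\beta$ ranges over a compact convex set in $\mathbb R^d$ on which all scores lie in $I$.

Let $\xi^*=\min_{p\in\mathcal M}\xi(p)$. A possibly randomized estimator $\hat p$ has **factor $K$** for $\mathcal M$ if
$$\sup_P\ \Pr\{\xi(\hat p)>K\xi^*+\epsilon\}\to0\qquad\text{for every }\epsilon>0 .$$
The factor of a method over a family is the smallest $K$ that works for each model in the family. Estimators may know $a$ and $b$. Because the requirement is uniform in $P$, the least favorable distribution may depend on $n$.

Write $\phi(r)=(r-1)^2$ and
$$\theta=\frac{\Lambda-1}{\Lambda+1},\qquad \kappa=\frac1{1-\theta^2},\qquad V=\kappa-1=\kappa\theta^2,\qquad q_*=\frac{2ab}{a+b}.$$
If $Z$ has mean $q$ and variance $vq^2$, then
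$$\mathbb E\,\phi(Z/p)=\phi(u)+vu^2,\qquad u=q/p. \tag{1}$$

Let $M$ be the size of a smallest $1/n$-net of $\mathcal M$ in the supremum norm, and put $\varepsilon_n=\{\log(2M/\alpha)/n\}^{1/2}$ for $\alpha\in(0,1)$. The letter $C$ denotes constants that do not depend on $P$, $\mathcal M$, $n$ or $\alpha$. For a finite model, $M\le|\mathcal M|$. For a logistic model, $\log M\le Cd\log(2n)$, since its logits lie in a bounded ball of a space of dimension at most $d$.

Hoeffding's inequality and a union bound over the net give the following fact.

**(U)** For a fixed Lipschitz function $F$, with probability at least $1-\alpha$, the sample mean of $F(R,p_1(X),p_2(X),p_3(X))$ is within $C\varepsilon_n$ of its expectation for all $p_1,p_2,p_3\in\mathcal M$.

### 3.2 A lower bound for every estimator

Let $Z_*$ equal $b$ with probability $a/(a+b)$ and $a$ otherwise. It has mean $q_*$ and variance $Vq_*^2$.

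Suppose that $X$ is uniform on an interval $J$, conditionally on $X\in J$. Cut $J$ into $n^3$ equal cells and regard each as a circle. Independently in each cell, choose a uniformly positioned arc covering the fraction $a/(a+b)$. Set $\pi=b$ on the arcs, $\pi=a$ on the rest of $J$, and $\pi=q_*$ outside $J$. Call this *hiding variation in $J$*. For every choice of arcs, $\pi(X)$ has the law of $Z_*$ given $X\in J$.

Let $P_0$ have the same covariate distribution and $\pi\equiv q_*$.

**Lemma 1** (Hidden variation): Let $X_0$ be a further independent covariate. Averaged over the arcs, the joint law of the sample, $X_0$ and $\pi(X_0)$ is within total variation distance $1/n$ of the following law. The sample comes from $P_0$, and $\pi(X_0)$ is an independent copy of $Z_*$ if $X_0\in J$ and equals $q_*$ otherwise.

*Proof.* Two of $X_0,\dots,X_n$ share a cell with probability at most $\binom{n+1}2/n^3\le1/n$. Given covariates for which this does not happen, the values $\pi(X_i)$ with $X_i\in J$ are independent copies of $Z_*$. The responses are then independent Bernoulli$(q_*)$ variables, independent of $\pi(X_0)$. □

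**Proposition 1** (Lower bound for the relative error): Suppose that the covariate space contains an interval and that $\mathcal M$ contains the constants $q_*$ and $(a+b)/2$. Every estimator, whether or not it takes values in $\mathcal M$, has factor at least $\kappa$.

*Proof.* Clipping $\hat p$ to $I$ cannot increase $\xi$, so assume that it takes values in $I$. Then $\xi$ is bounded, and factor $K$ implies $\mathbb E\,\xi(\hat p)\le K\xi^*+o(1)$ uniformly in $P$.

Let $X$ be uniform on an interval $J$. Under $P_0$ we have $\xi^*=0$, so $\hat u=q_*/\hat p(X_0)\to1$ in mean square.

Now hide variation in $J$. By Lemma 1 and (1), the average of $\mathbb E\,\xi(\hat p)$ over the arcs is
$$\mathbb E_0\{\phi(\hat u)+V\hat u^2\}+o(1)\to V .$$
For every choice of arcs, the constant $(a+b)/2=\kappa q_*$ has relative error $V/\kappa$. Hence $V\le KV/\kappa$. □

The bound survives if the benchmark is restricted to normalized weights, meaning $\mathbb E[\pi/p]=1$. To see this, let $\mathcal M$ contain all scores that are constant on $J$ and on its complement, and let $\Pr(X\in J)=\epsilon$ be small. The same argument gives the estimator a limiting error of $\epsilon V$. The candidate with $q_*/p=1/\kappa$ on $J$ and $q_*/p=1+\epsilon(1-1/\kappa)/(1-\epsilon)$ elsewhere is normalized and has error $\epsilon V/\kappa+O(\epsilon^2)$. The ratio tends to $\kappa$ as $\epsilon\to0$.

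Outcome models do not remove the obstacle either. Suppose that $Y$ is missing at random and $\mu=\mathbb E[Y]$. By the Cauchy–Schwarz inequality, the best weights in the model have squared bias at most $\mathbb E[Y^2]\,\xi^*$.

**Proposition 2** (Lower bound for the mean squared error): Under the conditions of Proposition 1, let $\hat\mu$ be any estimator based on $(X_i,R_i,R_iY_i)_{i\le n}$. If
$$\mathbb E(\hat\mu-\mu)^2\le K\,\mathbb E[Y^2]\,\xi^*+o(1)$$
uniformly over distributions with $\pi\in I$, $|Y|\le1$ and $Y$ missing at random, then $K\ge\kappa$.

*Proof.* Hide variation as in Proposition 1 and set $Y=\pi(X)-q_*$. Then $\mu=0$, $\mathbb E[Y^2]=Vq_*^2$ and $\xi^*\le V/\kappa$. Half of the respondents in the population have $\pi=b$.

By the argument of Lemma 1, the averaged law of the data is within $1/n$ of the law under a second distribution. In it, $\pi\equiv q_*$, and $Y$ is independent of $(X,R)$ and equally likely to be $a-q_*$ or $b-q_*$. There $\xi^*=0$ and the mean is $Vq_*$.

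Thus $\hat\mu\to Vq_*$ in probability under both laws. It follows that $V^2q_*^2\le K\cdot Vq_*^2\cdot V/\kappa$. □

The scale here is $\mathbb E[Y^2]$, as in Tan's bias bound. Proposition 2 makes no claim about bounds scaled by $\sup_x\mathbb E[Y^2\mid X=x]$.

### 3.3 A lower bound for estimators within the model

Put
$$s=\sqrt{\frac{\kappa-1}{\kappa+1}},\qquad \kappa_1=\kappa+\sqrt{\kappa^2-1}=\frac{1+s}{1-s},\qquad\text{so that}\quad V=\frac{2s^2}{1-s^2}.$$

**Proposition 3** (Cost of staying within the model): There is a model with two members for which every estimator with values in the model has factor at least $\kappa_1$.

*Proof.* Let $X$ be uniform on $[0,1)$. Define $p_1$ by $q_*/p_1=1+s$ on the left half and $q_*/p_1=1-s$ on the right half. Let $p_2$ be its mirror image. Both take values in $I$, because $[q_*/b,q_*/a]=[1-\theta,1+\theta]$ and $s<\theta$.

For each $n$, one candidate, say $p_1$, is chosen under $P_0$ with probability at least $1/2$. Hide variation in the left half. By Lemma 1, for some choice of arcs $p_1$ is chosen with probability at least $1/2-1/n$. By (1),
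$$\xi(p_1)=s^2+\tfrac12V(1+s)^2=s^2(1+\kappa_1),\qquad \xi(p_2)=s^2+\tfrac12V(1-s)^2=s^2(1+1/\kappa_1).$$
Their ratio is $\kappa_1$. □

### 3.4 Problems in loss minimization with finite models

A *loss* is a function $\ell(R,p)$ with $\partial\ell/\partial p=\omega(p)(p-R)$, where $\omega$ is positive and continuous on $I$. This is the standard form of a smooth strictly proper scoring rule (Savage, 1971; Zhao, 2019). The function $\omega$ may depend on $a$ and $b$ but not on the model. The estimator minimizes $\sum_i\ell(R_i,p(X_i))$ over $\mathcal M$. The main examples are:

- maximum likelihood, with $\omega=1/\{p(1-p)\}$;
- calibrated weighting, with $\omega=1/\{p^2(1-p)\}$;
- the DBW, with $\ell=R/p+\log p$ and $\omega=1/p^2$;
- least squares for the weights, with $\ell=R/p^2-2/p$ and $\omega=2/p^3$ (Kanamori et al., 2009; Chernozhukov et al., 2021).

Reporting $p$ when the true score is $z$ raises the expected loss by $D(z,p)=\int_z^p(t-z)\omega(t)\,dt$. For $z\ne p$ in $I$, let $G(z,p)=D(z,p)/\phi(z/p)$.

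**Proposition 4** (Exact factor of a loss): Over finite models, a loss has factor $\sup G/\inf G$. This is at least $\Lambda$, with equality for least squares. For the DBW it equals
$$\Lambda^2\,\frac{\log\Lambda-1+1/\Lambda}{\Lambda-1-\log\Lambda}.$$

*Proof.* By (U), the estimator minimizes $\mathbb E\,D(\pi,p)$ up to $C\varepsilon_n$. Hence $(\inf G)\,\xi(\hat p)\le(\sup G)\,\xi^*+C\varepsilon_n$.

Conversely, take two pairs $(z_j,t_j)$ with $z_j\ne t_j$. Let stratum $j=1,2$ have mass $m_j$ and true score $z_j$. Candidate $j$ equals $t_j$ on stratum $j$ and is correct on the other stratum. If $m_1D(z_1,t_1)$ is slightly below $m_2D(z_2,t_2)$, the estimator selects candidate 1 with probability tending to one. The ratio of relative errors can thus be made arbitrarily close to $G(z_2,t_2)/G(z_1,t_1)$.

Next, rescale the loss so that $\inf G=1$. By Fubini's theorem,
$$\frac{D(a,b)}{b-a}=\int_a^b\frac{D(b,p)}{(b-p)^2}\,dp\ \ge\ \int_a^b\frac{dp}{p^2}=\frac{b-a}{ab}.$$
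This says that $G(a,b)\ge\Lambda$. Least squares has $G(z,p)=1/z$, so its factor is $\Lambda$.

For the DBW, with $r=z/p\in[1/\Lambda,\Lambda]$,
$$G=\frac{r-1-\log r}{(r-1)^2}=\int_0^1\frac{1-t}{\{1+t(r-1)\}^2}\,dt .$$
This decreases in $r$, and its endpoint values give the formula. □

### 3.5 Problems in loss minimization with logistic models

The preceding example forces a choice between two distant candidates. A logistic model also contains the scores between them, so it requires a different argument.

In this section $b$ is fixed, $a\to0$, and $L=\log\Lambda$. Any segment between two scores on the logit scale is a logistic model. If the expected loss has a unique minimizer on the segment, the estimator converges to it by (U).

**Proposition 5** (No loss is optimal): Over logistic models, every loss has factor at least $(\log3-2/3-o(1))\Lambda$. The $o(1)$ term does not depend on the loss, and $\log3-2/3>0.43$.

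*Proof.* Fix $\delta\in(0,1)$ and put $\gamma=2-\delta$. Label a score $p$ by the number $x\ge0$ for which
$$\frac p{1-p}=(1+x)\frac a{1-a}.$$
Then $p-a=(1-p)ax$ and $b-p<(1-p)b$. Therefore
$$p-a>(b-p)x/\Lambda\qquad\text{for }x>0. \tag{2}$$

*The example.* There are two groups, and each unit has an initial label in $[0,2]$. Up to a common normalizing constant, the label densities are
$$(1-\delta)\,2x/\Lambda\ \text{ in group 1, where }\pi=b,\qquad 1\ \text{ in group 2, where }\pi=a.$$
The candidate indexed by $k$ multiplies the initial odds by $k$ in group 1 and by $k^\gamma$ in group 2, for $1\le k\le\bar k=(\Lambda/3)^{1/\gamma}$. This is a segment on the logit scale, and all its scores lie in $I$.

*Every loss selects $k=1$.* Moving from $1$ to $k>1$ changes the expected loss by a positive multiple of
$$\int_a^b\omega(p)\{(p-a)N_2(p)-(b-p)N_1(p)\}\,dp, \tag{3}$$
where $N_g(p)$ is the unnormalized mass of group $g$ whose score crosses $p$. Let $x$ be the label of $p$, let $m=\min(x,2)$, and let $x_j=\{(1+x)k^{-j}-1\}_+$. Then
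$$N_1=(1-\delta)(m^2-x_1^2)_+/\Lambda,\qquad N_2=(m-x_\gamma)_+ .$$

Suppose that $N_1>0$, so that $x_1<m$. Convexity of $j\mapsto x_j$ gives $m-x_\gamma\ge(1-\delta)(m-x_2)$. Also $xx_2\le x_1^2$. This is trivial if $x_2=0$, and otherwise follows from
$$(1+x_1)^2=(1+x)(1+x_2)\ge(1+\sqrt{xx_2})^2.$$
Hence $xN_2\ge(1-\delta)(m^2-x_1^2)=\Lambda N_1$.

By (2), the integrand in (3) is nonnegative everywhere and positive wherever $N_1>0$, which is a set of positive length. So $k=1$ is the unique minimizer for every $\omega$.

*The errors.* At $k=1$, group 1 has $\pi/p\ge(1-a)\Lambda/(1+x)$. The unnormalized relative error is therefore at least
$$(1-\delta-o(1))\Lambda\int_0^2\frac{2x}{(1+x)^2}\,dx=2(1-\delta-o(1))(\log3-2/3)\Lambda .$$
At $k=\bar k$, group 2 contributes at most $2$. Group 1 has mass at most $4/\Lambda$ and $0\le\pi/p-1\le\Lambda/\bar k$, so it contributes at most $4\Lambda/\bar k^2=o(1)$. Take the ratio and let $\delta\to0$. □

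**Proposition 6** (Factors of particular losses): Over logistic models, the DBW and calibrated weighting both have factor $(2+o(1))\Lambda$. Maximum likelihood has factor at least $(1/4-o(1))\Lambda^2/L$. Some loss has factor at most $(1/2+o(1))\Lambda$.

*Proof.* Write $\eta=\operatorname{logit}p$. Then $\partial\ell/\partial\eta=\lambda(p)(1-R/p)$ with $\lambda=p^2(1-p)\omega$. The three named methods have $\lambda=1-p$, $1$ and $p$, respectively.

*Lower bounds.* Use two strata and the logit segment from $p$ to $p'$, parameterized by $[0,1]$. For the first two methods, take
$$(\pi,p,p')=(b,\ a,\ bL/\sqrt\Lambda)\ \text{ with mass }\epsilon=(2-\delta)/\Lambda,\qquad (\pi,p,p')=(a,\ aL,\ b/L)\ \text{ elsewhere}.$$
The logit increments are $\Delta_1\sim L/2$ and $\Delta_2\sim L$. Along the whole segment, the expected loss has derivative at least
$$-\epsilon\Lambda\Delta_1+(1-\epsilon)(1-1/L)^2\Delta_2=(\delta/2+o(1))L>0.$$
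The estimator therefore converges to $p$. Here $\xi(p)\ge\epsilon(\Lambda-1)^2$, while $\xi(p')\le1+\epsilon\Lambda/L^2$. Let $\delta\to0$.

For maximum likelihood, take $(b,a,b)$ with mass $\epsilon=1/(4L)$ and $(a,b/2,b)$ elsewhere. The derivative is at least $-b/4+(b/2)\log2-o(1)>0$. Again $\xi(p)\ge\epsilon(\Lambda-1)^2$, and now $\xi(p')\le1$.

*Upper bounds.* Fix $\delta\in(0,1)$ and consider
$$\lambda(p)=\frac{(2+\delta)\Lambda}{L}\,\frac{1-p}{1-a},\qquad \lambda(p)=\frac{(2+\delta)\Lambda}{L},\qquad \lambda(p)=\frac{(2+\delta)b}{pL}+\frac\Lambda{L^2}.$$
The first two are rescalings of the DBW and calibrated weighting. For large $\Lambda$, all three satisfy
$$\max\{\Lambda/L^2,\ (2+\delta)b/(pL)\}\le\lambda(p)\le4\Lambda/L\qquad(p\in I).$$
Let $m=\max_p\lambda(p)(1-a/p)$ and $K=(1+\delta)Lm$. Taking $p=2a$ shows that $K\ge\Lambda/2$. I claim that, for large $\Lambda$ and all $z,p,p'\in I$, with $r=z/p$, $r'=z/p'$ and $\eta'=\operatorname{logit}p'$,
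$$\phi(r)-K\phi(r')\le\lambda(p)(r-1)(\eta'-\eta). \tag{4}$$
Note that $\eta'-\eta$ has the sign of $r-r'$, and that $|\log(r/r')|\le|\eta'-\eta|\le|\log(r/r')|/(1-b)$. Only two cases need checking.

First, suppose that the left side is positive. Then $|r'-1|<|r-1|/\sqrt K$, so $r-r'$ has the sign of $r-1$. It suffices to show that $\lambda(p)|\log(r/r')|\ge|r-1|$.

- If $r\le\Lambda/(2L^2)$, this follows from $|\log(r/r')|\ge|r-1|/\{2\max(r,2)\}$.
- Otherwise $r'/r\le1/r+K^{-1/2}\le2/\sqrt\Lambda$. Since $r\le b/p$, we get $\lambda(p)\log(r/r')\ge(2+\delta)(r/L)(L/2-\log2)\ge r$.

Second, suppose that the right side is negative. Then $r$ lies between $1$ and $r'$. It suffices to show that $\lambda(p)|r-1||\eta'-\eta|\le(K-1)\phi(r')$.

- If $r'\ge1/L$, then $|\log r'|\le(1+\log L)|r'-1|$, so the quantity on the left is $o(\Lambda)\phi(r')$.
- If $r'<1/L$, that quantity is at most $m\{L+O(1)\}$, while $\phi(r')\ge(1-1/L)^2$.

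This proves (4).

Apply (4) with $z=\pi(X)$, $p=\hat p(X)$ and the best member $p'$ of the model. By the first-order condition on the convex coefficient set, the sample mean of $\lambda(\hat p)(R/\hat p-1)(\eta'-\hat\eta)$ is nonpositive. By (U), the method has factor $K$.

Finally, $Lm\le(2+\delta)\Lambda$ for the first two choices, and $Lm\le(2+\delta)\Lambda/4+\Lambda/L$ for the third. Let $\delta\to0$. □

### 3.6 Comparison with existing results

The closest results are the relative error bound of Tan (2020) and Proposition 3 of Katsumata (2024). The latter is sharp as an inequality between two divergences, but it does not compare estimators. Proposition 6 confirms Katsumata's preference for the DBW over maximum likelihood, with a gap of order at least $\Lambda/\log\Lambda$. It also shows that the DBW has no first-order advantage over calibrated weighting by this criterion.

Applied to $\xi$ alone, the curvature rule of Plaud et al. (2026) gives $\omega=2/p^2$, which is the DBW. By Proposition 4, this choice falls short of the best loss over finite models by a factor asymptotic to $\log\Lambda$. The least-squares loss, which is optimal among losses there, has the divergence that Plaud et al. use for variance.

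Optimal approximation factors have been studied for other problems. Bousquet et al. (2019) establish the factors 3 and 2 for density estimation in total variation, within and outside the model. Modak et al. (2025) give bounds for Hellinger distance, and Amortila et al. (2023) treat off-policy value estimation. Lemma 1 and the mirror-image design of Proposition 3 adapt the collision argument and construction used in the first two papers.

The constant $\kappa$ is that of Kantorovich (1948). It also measures the cost of using wrong weights in least squares (Tukey, 1948), and Proposition 7 below is a version of that classical calculation. The new points are that no estimator can beat this constant here, that a logistic fit can attain it, and that loss minimization within the model cannot under weak overlap.

## 4. Improvement and estimation

### 4.1 Averaging the candidate weights

Let $\hat w$ minimize $\sum_i\{R_iw(X_i)^2-2w(X_i)\}$ over the convex hull of $\{1/p:p\in\mathcal M\}$. For a finite model, this is a convex quadratic program.

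**Proposition 7** (Optimal weights outside the model): For any finite or logistic model, with probability at least $1-\alpha$,
$$\xi(1/\hat w)\le\kappa\,\xi^*+C\varepsilon_n .$$

*Proof.* For $z\in I$ and all real $w,w'$,
$$\phi(zw)-\kappa\phi(zw')\le(a+b)(zw-1)(w-w'). \tag{5}$$
Indeed, put $e=zw-1$, $e'=zw'-1$ and $t=(a+b)/z$. Then (5) reads $(t-1)e^2-tee'+\kappa e'^2\ge0$. Its discriminant is $(t-1-\Lambda)(t-1-1/\Lambda)\le0$.

Let $w'$ be the best weights in the model. By the first-order condition, the sample mean of $(R\hat w-1)(\hat w-w')$ is nonpositive. This function is a convex combination of functions $(R/p_1-1)(1/p_2-w')$ with $p_1,p_2\in\mathcal M$. By (U), its expectation is at most $C\varepsilon_n$. Now integrate (5) at $z=\pi(X)$. □

Fitting these weights on half of the sample and computing the weighted mean on the other half attains $K=\kappa$ in Proposition 2. Its conditional squared bias is at most $\mathbb E[Y^2]\,\xi(1/\hat w)$, and its conditional variance is $O(1/n)$.

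### 4.2 Algorithm

An optimal estimator within the model takes two steps. The first constructs a provisional score $q_i$ for each unit. The second fits the model to these scores. The first step uses defensive forecasting (Vovk et al., 2005). The use of provisional scores that pass suitable tests in place of the truth follows Gopalan et al. (2023).

Fix $K\in\{\kappa,\kappa_1\}$. For $q,p,p'\in I$, write $u=q/p$, $u'=q/p'$ and $g(z)=\phi(z/p)-K\phi(z/p')$. Define
$$c(q,p,p')=\phi(u)-K\phi(u')+V(u^2-Ku'^2)_+,$$
$$\psi(q,p,p')=g'(q)+(p^{-2}-Kp'^{-2})_+(a+b-2q).$$
For $z\in I$, the inequalities $(z-a)(z-b)\le0$ and $(b-q)(q-a)\le Vq^2$ give
$$(z-q)^2\le Vq^2+(a+b-2q)(z-q).$$
Expanding the quadratic $g$ around $q$ therefore yields
$$\phi(z/p)-K\phi(z/p')\le c(q,p,p')+\psi(q,p,p')(z-q). \tag{6}$$

Let $p_1,\dots,p_M$ be the net and $B=\max|\psi|$. Put $\nu=B^{-1}\min\{1,\sqrt{\log(2M^2/\alpha)/n}\}$ and $S_0^{jk}=0$. For $i=1,\dots,n$, do the following.

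1. Form $\Psi_i(q)=\sum_{j,k}\exp(\nu S_{i-1}^{jk})\,\psi(q,p_j(X_i),p_k(X_i))$.
2. Set $q_i=a$ if $\Psi_i(a)\le0$. Otherwise set $q_i=b$ if $\Psi_i(b)\ge0$. Otherwise let $q_i$ be the smallest root of the continuous function $\Psi_i$ in $I$.
3. Set $S_i^{jk}=S_{i-1}^{jk}+\psi(q_i,p_j(X_i),p_k(X_i))(R_i-q_i)$.

**Lemma 2** (Provisional scores suffice): With probability at least $1-\alpha$, for all $p,p'\in\mathcal M$,
$$\xi(p)-K\xi(p')\le\frac1n\sum_{i=1}^nc(q_i,p(X_i),p'(X_i))+C\varepsilon_n .$$

*Proof.* We may assume that $\log(2M^2/\alpha)\le n$, since otherwise boundedness gives the claim.

The score $q_i$ does not depend on $R_i$, and step 2 ensures that $\Psi_i(q_i)\{\pi(X_i)-q_i\}\le0$. Let $W_i=\sum_{j,k}\exp(\nu S_i^{jk})$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E[W_i\mid\text{past},X_i]\le(1+\nu^2B^2)W_{i-1}.$$
Thus $\mathbb E\,W_n\le M^2e^{n\nu^2B^2}$. By Markov's inequality, $\max_{j,k}S_n^{jk}\le Cn\varepsilon_n$ with probability at least $1-\alpha/2$.

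By (6), the bounded variable $c(q_i,p_j(X_i),p_k(X_i))+S_i^{jk}-S_{i-1}^{jk}$ has conditional mean at least $\xi(p_j)-K\xi(p_k)$ given the past. Azuma's inequality and a union bound prove the claim on the net. It extends to $\mathcal M$ because $c$ and $\xi$ are Lipschitz in the scores. □

It remains to find $\hat p\in\mathcal M$ that makes the sum in Lemma 2 nonpositive for every $p'$.

### 4.3 Estimation within a finite model

Run the algorithm with $K=\kappa_1$. Put $\tau=V(1+s)$ and $H(u)=\phi(u)+(Vu^2-\tau)_+$. Let $\hat p$ minimize $\sum_iH\{q_i/p(X_i)\}$ over $\mathcal M$. The second term of $H$ penalizes weights well above the provisional ones.

**Proposition 8** (Optimal selection): For any finite model, $\xi(\hat p)\le\kappa_1\xi^*+C\varepsilon_n$ with probability at least $1-\alpha$.

*Proof.* Direct expansion gives
$$\phi(u)-\frac{Vu^2-\tau}{K-1}=\frac{(u-1-s)^2}{1+s},\qquad \phi(u)-\frac{\tau-KVu^2}{K-1}=\frac{(u-1+s)^2}{1-s}.$$
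At most one of $Vu^2-\tau$ and $\tau-KVu^2$ is positive. Hence, for every $u'$,
$$(Vu'^2-\tau)_++(\tau-KVu'^2)_+\le(K-1)\phi(u').$$
Also $V(u^2-Ku'^2)_+\le(Vu^2-\tau)_++(\tau-KVu'^2)_+$. Together these give $c(q,p,p')\le H(u)-H(u')$. Apply Lemma 2. □

### 4.4 Estimation within a logistic model

Run the algorithm with $K=\kappa$. With $u=q/p$, define the continuous function
$$h(q,p)=\begin{cases}-2\kappa(u-1)(u-q),&p\le q,\\[1mm] \dfrac{2\kappa(1-\theta)(1-u)^2}{\operatorname{logit}p-\operatorname{logit}q},&p>q.\end{cases}$$
Let $\hat\beta$ minimize
$$\sum_{i=1}^n\int_{\operatorname{logit}q_i}^{\beta^Tf(X_i)}h(q_i,\operatorname{expit}y)\,dy \tag{7}$$
over the coefficient set. Any point satisfying the first-order condition on that set will also do.

**Proposition 9** (An optimal logistic fit): Suppose that $\Lambda\ge9$ and $a+b\le1$, as holds for $I=[\rho,1-\rho]$ with $\rho\le0.1$. For any logistic model, with probability at least $1-\alpha$,
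$$\xi(p_{\hat\beta})\le\kappa\,\xi^*+C\sqrt{\frac{d\log(2n)+\log(1/\alpha)}n}.$$

*Proof.* I show that, for all $q,p,p'\in I$, with $\eta=\operatorname{logit}p$ and $\eta'=\operatorname{logit}p'$,
$$-c(q,p,p')\ge h(q,p)(\eta'-\eta). \tag{8}$$
By the first-order condition for (7), the right side has a nonnegative sample sum at $p=p_{\hat\beta}$ for every $p'\in\mathcal M$. Lemma 2 then gives the result.

Observe that
$$-c=\min_{v\in\{0,V\}}\big[\kappa\{\phi(u')+vu'^2\}-\phi(u)-vu^2\big].$$
Expand $\phi(u')$ around $u$, and use $(u'-u)^2+vu'^2\ge vu^2/(1+v)\ge vu^2/\kappa$. This gives
$$-c\ge V(u-1)^2+2\kappa(u-1)(u'-u). \tag{9}$$
Note also that $\eta-\eta'=\log\{(u'-q)/(u-q)\}$.

*Case 1: $u\ge1$.* Concavity of the logarithm gives $u'-u\ge(u-q)(\eta-\eta')$. So (9) implies (8).

In the remaining cases, put $t=1-u>0$ and $A=\eta-\operatorname{logit}q>0$, so that $h=2\kappa(1-\theta)t^2/A$.

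*Case 2: $u<1$ and $u'\ge u$.* Let $y=\min\{(u'-u)/t,1\}$. Concavity and monotonicity of the logarithm give $\eta-\eta'\ge yA$. The positive part in $c$ vanishes, so
$$-c\ge t^2\{\kappa(1-y)^2-1\}=\kappa t^2\{(y-\theta)^2-2(1-\theta)y\}\ge-hAy\ge h(\eta'-\eta).$$

*Case 3: $u'<u<1$.* Let $\Delta=\eta'-\eta>0$. Then $(u-u')/t=(1-e^{-\Delta})/(e^A-1)$. Since $a+b\le1$,
$$A+\Delta\le\operatorname{logit}b-\operatorname{logit}a\le T,\qquad\text{where }T=2\log\Lambda .$$
By (9), it suffices to prove
$$2(1-\theta)\Delta\le\theta^2A+\frac{2A}{e^A-1}(1-e^{-\Delta}). \tag{10}$$
The right side is concave in $\Delta$, and (10) holds at $\Delta=0$. We therefore need only check $\Delta=T-A$. For $\Lambda\ge9$,
$$2(1-\theta)T=\frac{8\log\Lambda}{\Lambda+1}<1.8,\qquad 2(1-\theta)(T-2)=\frac{8(\log\Lambda-1)}{\Lambda+1}\le\frac8{e^2}<2\theta^2. \tag{11}$$

If $A\ge2$, the second inequality proves (10). If $A\le2$, then $2A/(e^A-1)\ge2-A$ and $1-e^{-\Delta}\ge1-e^2/81>0.9$. It is then enough that
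$$2(1-\theta)(T-A)\le\theta^2A+0.9(2-A).$$
Both sides are affine in $A$, and (11) verifies the inequality at $A=0$ and $A=2$. □

This protection need not cost anything asymptotically when the model is correct. In Proposition 8 or 9, replace the estimate by the DBW estimate whenever their mean squared difference in the sample is at most $n^{-1/3}$. By (U), this changes $\xi$ by a uniformly vanishing amount in probability, so the factor is preserved. Under a fixed correct model, both estimates have relative error $O_P(\sqrt{\log n/n})$. The combined estimator then equals the DBW with probability tending to one.

## 5. Conclusions

When all scores lie in $[a,b]$ and the true score is otherwise unrestricted, the smallest relative error in a finite or logistic model can be matched up to the factor $\kappa$. No smaller factor can be guaranteed over either family. The DBW has the right order in logistic models, but under weak overlap neither it nor any other smooth strictly proper loss has the right constant. Averaging candidate weights closes the gap. So does a two-step logistic fit, when $\Lambda\ge9$ and $a+b\le1$.

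Three questions remain open. I have not determined the optimal factor within logistic models when $\Lambda<9$ or $a+b>1$. The leading constant of the best loss for logistic models is located only between $\log3-2/3$ and $1/2$. Finally, the normalized and regularized versions of the DBW are subject to the general lower bounds, but their own factors are not computed here.
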